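# Sharp Approximation Factors for LSTD with Random Projections and Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

LSTD(λ)-RP evaluates a policy on a random $d$-dimensional subspace of a large feature space. Its known guarantees multiply the squared best approximation error by the Tsitsiklis–Van Roy factor, of order $h\asymp(1-\lambda\gamma)/(1-\gamma)$. This factor is sharp for the worst subspace. We ask how much of it a *random* subspace pays. For arbitrary features, the leading term of the squared error caused by the projection carries only $\sqrt h$. When the feature eigenvalues decay as $j^{-a}$, the worst factor over all chains has exact order $h^{a/(a+1)}$, for every fixed realizable value function and large $d$. Drawing the dimension $d$ at random as well lowers this to $h^{(a-1)/a}$ for reversible chains, but does not help for general chains.

## 1 Introduction

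Policy evaluation is the task of computing the value function of a fixed policy, and LSTD(λ) [4] is a standard method for it under linear function approximation. Its cost is at least quadratic in the number $D$ of features. To handle large $D$, Ghavamzadeh et al. [6] ran LSTD on $d\ll D$ Gaussian combinations of the features, building on compressed regression [10]. Li, Xia and Zhang [9] added eligibility traces and called the resulting algorithm LSTD(λ)-RP.

Both analyses bound the approximation error in two steps. They first fix the subspace and compare the LSTD solution with the best approximation in it. By the theorem of Tsitsiklis and Van Roy [14], this costs a factor of order $h$ in squared error. Only afterwards do they use randomness, to bound the best approximation error.

For a fixed subspace the first step is well understood. Yu and Bertsekas [16] and Scherrer [12] gave instance-dependent factors. Mou, Pananjady and Wainwright [11] and Amortila, Jiang and Szepesvári [1] proved matching lower bounds. The factors in these works hold for all value functions at once, which rules out the gains obtained here (Remark 1).

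For random subspaces, asymptotic error formulas are known for symmetric problems [3, 8]. The closest work is that of Brellmann et al. [5]. They derive such formulas for ridge-regularized LSTD with random features, in a proportional limit with bounded spectra, and find double descent when the number of features meets the number of visited states. These formulas do not identify the worst-case dependence on the horizon.

In this paper we ask whether the random projection also reduces the price of the first step. To our knowledge this question has not been studied. Our contributions have two aspects.

*Technique.* We prove an exact identity for the sketched inverse of a nonsymmetric matrix. Adding it to the identity for the time-reversed chain gives an inequality that is free of $D$ and of the conditioning of the features.

*Theoretical Analysis.* Our bounds are non-asymptotic, and they show the following.

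1) In the leading projection term of the unsquared error, the factor $h^{1/2}$ of [9] can be replaced by $h^{1/4}$, and by nothing of smaller order.

2) Up to an explicit remainder, all value functions with the same coefficient norm have the same error.

3) For eigenvalues of order $j^{-a}$ with $a>1$, the worst ratio of the mean squared error to that of the best approximation has the following exact order.

| | all chains | reversible chains |
|---|---|---|
| previous upper bound | $h$ | $h$ |
| $d$ fixed | $h^{a/(a+1)}$ | $h^{a/(a+1)}$ |
| $d$ uniform on $[n,2n)$ | $h^{a/(a+1)}$ | $h^{(a-1)/a}$ |

## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Under Assumption 2 they may also depend on $a,c_1,c_2$.

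### 2.1 Value Functions

A policy induces a finite ergodic chain with transition matrix $P$ and stationary law $\mu$. For a discount factor $\gamma\in(0,1)$, the value function $V$ is $(I-\gamma P)^{-1}$ applied to the reward. Features $\phi(x)\in\mathbb R^D$ form the rows of a matrix $\Phi$, whose columns span a space $\mathcal F$. Projections $\Pi_{\mathcal F},\Pi_{\mathcal G}$ are orthogonal in $L^2(\mu)$, and $m(\Phi\alpha)=\|\alpha\|\sup_x\|\phi(x)\|$. As in [9], the following holds throughout.

**Assumption 1.** The Gram matrix $F=\Phi^TD_\mu\Phi$, where $D_\mu=\operatorname{diag}(\mu)$, is invertible.

The Gaussian projection is rotation invariant, so we may take $F=\operatorname{diag}(\nu_1\ge\dots\ge\nu_D)$. Put
$$|y|_F=\|\Phi y\|_\mu,\qquad \ell_k=\sum_{j>k}\nu_j,\qquad \tau_d=\frac{\ell_{\lfloor d/4\rfloor}}{d}\le\frac{\operatorname{tr}F}{d}.$$

### 2.2 LSTD(λ)-RP

Let $H\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,1/d)$ entries, and let $\mathcal G$ be the column space of $\Phi H^T$. We assume $20\le d<D$. For $\lambda\in[0,1]$ define
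$$b_\pm=\frac{1\pm\gamma}{1\pm\lambda\gamma},\qquad h=\frac{b_+}{b_-},\qquad B=\frac1{b_+}(I-\gamma P)(I-\lambda\gamma P)^{-1}.$$
With unlimited data, LSTD(λ)-RP returns the function $V_{\rm RP}\in\mathcal G$ such that $B(V-V_{\rm RP})\perp\mathcal G$ [9, Section 3.1]. We study its *approximation error* $\|V-V_{\rm RP}\|_\mu$.

The squared Tsitsiklis–Van Roy constant is $\frac{(1-\lambda\gamma)^2}{(1-\gamma)(1+\gamma-2\lambda\gamma)}$, which lies in $[h/4,h]$. Up to logarithms, Theorem 5 and Remark 2 of [9] therefore read
$$\|V-V_{\rm RP}\|_\mu\lesssim \sqrt h\,\|V-\Pi_{\mathcal F}V\|_\mu+\sqrt{h/d}\;m(\Pi_{\mathcal F}V).\tag{1}$$

## 3 The Randomly Projected Bellman Equation

This section gives one deterministic and one probabilistic property of the equation for $V_{\rm RP}$. The first is a form of the classical Céa and Tsitsiklis–Van Roy argument, proved in Appendix B.

**Lemma 1.** *The operator $B$ and its adjoint satisfy $\|Bf\|_\mu^2\le\langle f,Bf\rangle_\mu$ and $\|f\|_\mu^2\le h\langle f,Bf\rangle_\mu$. If $\mathcal U$ is a subspace, $f-e\in\mathcal U$ and $Be\perp\mathcal U$, then*
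$$\|e\|_\mu^2\le h\langle e,Be\rangle_\mu\le h\operatorname{dist}_\mu(f,\mathcal U)^2 .$$

Let $A=\Phi^TD_\mu B\Phi=F^{1/2}B_0F^{1/2}$. The matrix $B_0$ is a compression of $B$, so $B_0$ and $B_0^T$ inherit the first two inequalities of Lemma 1. With the standard Gaussian matrix $X=\sqrt d\,H^T$, set
$$W=X^TAX,\qquad S=XW^{-1}X^T,\qquad R=I-SA,\qquad N=AR=R^TAR.$$
If $V=\Phi\alpha$, then $V-V_{\rm RP}=\Phi R\alpha$. The time-reversed chain has matrix $A^T$ and residual $\tilde R=I-S^TA^T$.

A large error requires both $N$ and $S$ to be large. The next lemma, proved in Appendix C, limits their product.

**Lemma 2.** *We have $\mathbb E[\operatorname{tr}(N)\,S]=(d-1)\,\mathbb ER+\mathbb E[RR^T]$. Moreover, for every fixed positive semidefinite $J$,*
$$\mathbb E[\operatorname{tr}N\cdot\operatorname{tr}(JS)]\le(d-1)\operatorname{tr}J+\tfrac12\mathbb E\big[\operatorname{tr}(R^TJR)+\operatorname{tr}(\tilde R^TJ\tilde R)\big].$$

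## 4 Theoretical Analysis

We first bound the error averaged over value functions and then pass to individual ones. After that we treat reversible chains and prove sharpness. Define
$$\varepsilon_d(\alpha)^2=\mathbb E|R\alpha|_F^2,\qquad L=\operatorname{tr}(R^TFR),\qquad \mathcal L_d=\mathbb EL,\qquad \bar{\mathcal L}_n=\frac1n\sum_{d=n}^{2n-1}\mathcal L_d .$$
Thus $\mathcal L_d$ is the mean squared approximation error for $V=\Phi\alpha$ with $\alpha\sim\mathcal N(0,I)$. Let $\varepsilon_d^*$ and $\mathcal L_d^*$ be the same quantities for the best approximation $\Pi_{\mathcal G}V$, which is the case $\lambda=1$.

### 4.1 Average Error Bound

**Theorem 3.** *For every integer $0\le r\le D$,*
$$\mathcal L_d\lesssim d\tau_d+(r+1)\,h\tau_d+\sqrt{h\,d\tau_d\,\ell_r}.$$
*In particular, $\mathcal L_d\lesssim(\sqrt h+h/d)\operatorname{tr}F$.*

The proof is in Appendix D. For comparison, the two-step argument gives $\mathcal L_d\le h\mathcal L_d^*\lesssim h\,d\tau_d$.

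### 4.2 Approximation Error Bound

Define
$$\rho_d(\alpha)^2=\sum_j\alpha_j^2\min\{h\tau_d,\ (h\tau_d)^2/\nu_j\}.$$

**Theorem 4.** *For every $\alpha\in\mathbb R^D$,*
$$\Big|\varepsilon_d(\alpha)-\|\alpha\|\sqrt{\mathcal L_d/(d-2)}\Big|\lesssim\|\alpha\|\sqrt{h\tau_d/d}+\rho_d(\alpha).$$

The proof is in Appendix E. The error is linear in $V$, so we may apply Lemma 1 to $V-\Pi_{\mathcal F}V$ and Theorems 3 and 4 to $\Pi_{\mathcal F}V$. Since $\operatorname{tr}F\le\sup_x\|\phi(x)\|^2$, this gives the following.

**Corollary 5.** *Let $V$ be arbitrary and $\Pi_{\mathcal F}V=\Phi\alpha$. Then*
$$\big(\mathbb E\|V-V_{\rm RP}\|_\mu^2\big)^{1/2}\lesssim\sqrt h\,\|V-\Pi_{\mathcal F}V\|_\mu+\Big(\frac{h^{1/4}}{\sqrt d}+\frac{\sqrt h}{d}\Big)m(\Pi_{\mathcal F}V)+\rho_d(\alpha).$$

We always have $\rho_d(\alpha)\le\sqrt{h/d}\;m(\Pi_{\mathcal F}V)$, so this bound is never worse than (1). We also have $\rho_d(\alpha)\le h\operatorname{tr}(F)\|F^{-1/2}\alpha\|/d$. Hence the $d^{-1/2}$ term carries only $h^{1/4}$. This exponent is optimal (Appendix G, Step 5).

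### 4.3 Reversible Chains and a Random Dimension

**Theorem 6.** *Let $P$ be reversible, $n\ge20$ and $D>2n$. Partition $\{1,\dots,D\}$ into sets $I_k$ whose masses $t_k=\sum_{j\in I_k}\nu_j$ are at least $h\tau_n$. Then*
$$\bar{\mathcal L}_n^{1/2}\lesssim\sum_k\Big[t_k\log\Big(1+\frac{h\tau_n\min\{|I_k|,2n\}}{t_k}\Big)\Big]^{1/2}+(\sqrt n\,h\tau_n)^{1/2}.$$
*In particular, a single set gives $\bar{\mathcal L}_n\lesssim\log(2h)\operatorname{tr}F$ for $n\ge h^2$.*

The proof is in Appendix F. Drawing $d$ uniformly from $[n,2n)$ requires no knowledge of the chain. For reversible chains it turns the $\sqrt h$ of Theorem 3 into a logarithm.

### 4.4 Sharp Approximation Factors

**Assumption 2.** For some $a>1$ and $c_1,c_2>0$, we have $c_1j^{-a}\le\nu_j\le c_2j^{-a}$ for all $j\le D$.

Fix $\gamma$, $\lambda$ and $(\nu_j)$. Let $\sup_{\rm all}$ range over finite ergodic chains with features having these Gram eigenvalues, and $\sup_{\rm rev}$ over the reversible ones.

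**Theorem 7.** *Let Assumption 2 hold. There is $C=C(a,c_1,c_2)$ such that, if $n\ge Ch^2$ and $D\ge9n$, then $\mathcal L_d^*\asymp n^{1-a}$ for $n\le d\le2n$, and*
$$\sup_{\rm all}\mathcal L_n\asymp\sup_{\rm rev}\mathcal L_n\asymp\sup_{\rm all}\bar{\mathcal L}_n\asymp h^{\frac a{a+1}}n^{1-a},\qquad \sup_{\rm rev}\bar{\mathcal L}_n\asymp h^{\frac{a-1}a}n^{1-a}.$$

The proof is in Appendix G. Theorems 4 and 7 have three consequences.

1) *The factors apply to each fixed value function.* Let $\alpha$ consist of the first $D$ terms of a fixed nonzero square-summable sequence. Fix $h$ and let $d\to\infty$ with $D\ge4d$. Dominated convergence gives $\rho_d(\alpha)^2=o(d^{-a})$, while $\mathcal L_d\ge\mathcal L_d^*\ge\ell_d\gtrsim d^{1-a}$. So, uniformly over chains,
$$\varepsilon_d(\alpha)^2/\varepsilon^*_d(\alpha)^2=(1+o(1))\,\mathcal L_d/\mathcal L_d^*.$$
This yields the table in Section 1.

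2) *Traces and dimension trade at a different rate than was known.* For such an $\alpha$ of unit norm, reaching a small squared error $\epsilon$ on all chains takes $d\asymp h^{1/(a+1)}\epsilon^{-1/a}$. The two-step argument asks for $h^{1/a}\epsilon^{-1/a}$.

3) *More features can hurt, even with unlimited data.* Take $D\ge18n$ and a reversible chain that is nearly worst at dimension $2n$. Then $\mathcal L_{2n}\gtrsim h^{1/(a(a+1))}\bar{\mathcal L}_n$. Unlike the peak in [5], this one involves no unvisited states.

*Remark 1.* The remainder $\rho_d$ is necessary. For each large $d$, Step 3 of Appendix G gives a chain and a unit vector $\alpha$ with $\varepsilon_d(\alpha)^2\gtrsim h\tau_d\gtrsim h\,\varepsilon_d^*(\alpha)^2$. A factor valid for all value functions at once must therefore have order $h$.

## 5 Conclusion and Future Work

We have determined how much of the Tsitsiklis–Van Roy factor multiplies the error introduced by a Gaussian projection. The answer depends on the decay of the feature spectrum and, when $d$ is random, on reversibility. Our results concern the approximation error only, and they leave the factor on $\|V-\Pi_{\mathcal F}V\|_\mu$ unchanged.

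Two directions remain open: (1) sparse and structured projections, which lack the rotation invariance behind Lemma 2; (2) the optimal joint choice of $\lambda$ and $d$ for a finite trajectory.

# Appendix

## A Preparations

**Fact 8** (from [7, Theorem 10.8]). *Let $\Sigma\succeq0$ be $D\times D$ with eigenvalues $s_1\ge s_2\ge\cdots$. Let $\Pi$ project orthogonally onto the span of $k+p\le D$ independent $\mathcal N(0,\Sigma)$ vectors, where $p\ge k-1\ge4$. For $t\ge1$, except with probability at most $5t^{-p}+2e^{-t^2/2}$,*
$$\|(I-\Pi)\Sigma^{1/2}\|\lesssim t^2\Big(s_{k+1}+\frac1k\sum_{j>k}s_j\Big)^{1/2}.$$

Suppose that $\Sigma\preceq F$ and that there are $d-1$ or $d$ vectors. Write $R_*=(I-\Pi)\Sigma^{1/2}$ and take $k=\lfloor d/2\rfloor$. Then $p\ge9$, $\nu_{k+1}\le4\tau_d$ and $\|R_*\|_{\rm HS}^2\le k\|R_*\|^2+\ell_k$. Integrating the tail gives
$$\mathbb E\|R_*\|^4\lesssim\tau_d^2,\qquad \mathbb E\|R_*\|_{\rm HS}^4\lesssim(d\tau_d)^2.\tag{2}$$
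Together with Lemma 1, this implies
$$\mathbb E\operatorname{tr}N\le\mathcal L_d^*\lesssim d\tau_d,\qquad \mathcal L_d\lesssim hd\tau_d,\qquad \varepsilon_d(\alpha)^2\lesssim h\tau_d\|\alpha\|^2.\tag{3}$$

**Fact 9.** *Let $G$ be a $k\times l$ standard Gaussian matrix and $x$ a standard Gaussian vector.*

*(a) [7, Section 10.1] We have $\mathbb E\|G\|\le\sqrt k+\sqrt l$. If $l\ge k+2$, then $\mathbb E\|G^\dagger\|_{\rm HS}^2=k/(l-k-1)$. If $l\ge2k\ge8$, then $\mathbb E\|G^\dagger\|^2\lesssim1/l$.*

*(b) ([13]; [15, Theorem 1.6]) If $k=l$ and $i\le k$, then $\sigma_i(G^{-1})\ge c\sqrt k/i$ with probability at least $1-e^{-ci}$, for an absolute $c>0$.*

*(c) For fixed $M\ne0$, we have $\mathbb E\|Mx\|^4\le3\|M\|_{\rm HS}^4$ and $\mathbb P(\|Mx\|^2\le\epsilon\|M\|_{\rm HS}^2)\le2\sqrt\epsilon$.*

The last bound follows from $\mathbb E\exp(-t\|Mx\|^2/\|M\|_{\rm HS}^2)\le(1+2t)^{-1/2}$ at $t=1/\epsilon$.

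The matrices $S,R,N$ depend only on the range $U$ of $X$. They are smooth functions on the compact Grassmannian, hence bounded. We write $R_U$ when the subspace varies.

**Lemma 10.** *Let the $d$-dimensional spaces $U,U'$ contain a common $(d-1)$-dimensional space $U^-$. Put $\kappa_-=\max_{\|y\|=1}\operatorname{dist}_F(y,U^-)^2$. Then $F^{1/2}R_U$ and $F^{1/2}R_{U'}$ have norm at most $\sqrt{h\kappa_-}$, and their difference has rank at most two.*

*Proof.* The norm bound follows from Lemma 1. The range of $R_U-R_{U^-}$ lies in $\{y\in U:Ay\perp U^-\}$. This space meets $U^-$ only in $0$, so its dimension is at most one. The same holds for $U'$. ∎

Finally, fix a unit vector $\beta$ and let $P_\perp=I-\beta\beta^T$. The vector $X^T\beta$ is independent of $P_\perp X$. Rotating it to the first coordinate axis shows that, up to right multiplication by an orthogonal matrix, $X$ is distributed as
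$$[\,s\beta+P_\perp z,\ P_\perp\xi_1,\dots,P_\perp\xi_{d-1}\,],\tag{4}$$
where $s^2\sim\chi^2_d$ and $z,\xi_i\sim\mathcal N(0,I)$ are all independent.

## B Proof of Lemma 1

Let $g=(I-\lambda\gamma P)^{-1}f$ and $c_\pm=\gamma(1-\lambda)/(1\pm\lambda\gamma)$. Direct computation gives
$$(b_+B-b_-I)f=c_-(I-P)g,\qquad b_+(I-B)f=c_+(I+P)g.$$
Taking the inner product of these two equations,
$$(1+\tfrac1h)\langle f,Bf\rangle_\mu-\|Bf\|_\mu^2-\tfrac1h\|f\|_\mu^2=\frac{c_-c_+}{b_+^2}\big(\|g\|_\mu^2-\|Pg\|_\mu^2\big).\tag{5}$$
The right side is nonnegative. Equivalently, $\|B-\frac{1+1/h}2I\|_\mu\le\frac{1-1/h}2$, a condition that passes to the adjoint. It gives $\|f\|_\mu^2/h\le\langle f,Bf\rangle_\mu\le\|f\|_\mu^2$, and then (5) gives $\|Bf\|_\mu^2\le\langle f,Bf\rangle_\mu$.

For any $u\in\mathcal U$, we have $\langle e,Be\rangle_\mu=\langle f-u,Be\rangle_\mu\le\|f-u\|_\mu\langle e,Be\rangle_\mu^{1/2}$. This proves the last claim. ∎

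## C Proof of Lemma 2

***Step 1:** The identity.* We differentiate an invariance, as in the Schwinger–Dyson method of random matrix theory. For skew-symmetric $Z$, the matrix $e^{tZ}X$ has the law of $X$. The derivative of $SA$ along this path at $t=0$ is $RZSA-SZN$. Hence $\mathbb E[RZSA]=\mathbb E[SZN]$.

Take $Z=\beta e_i^T-e_i\beta^T$, apply both sides to $e_i$, and sum over $i$. Since $\operatorname{tr}(SA)=d$ and $\beta$ is arbitrary,
$$\mathbb E[dR-R(SA)^T]=\mathbb E[\operatorname{tr}(N)S-SN^T].$$
Now $SN^T=0$ because $NX=0$, and $(SA)^T=I-R^T$. The identity follows.

***Step 2:** Time reversal.* Replacing $A$ by $A^T$ replaces $(S,N,R)$ by $(S^T,N^T,\tilde R)$. Take the trace of both identities against $J$ and average. The claimed inequality then reduces to
$$\mathbb E\,\beta^T(SA+AS)\beta\ge0\quad\text{for every unit vector }\beta.\tag{6}$$

***Step 3:** Proof of (6).* Let $X_t=(P_\perp+t\beta\beta^T)X$ and $f(t)=\mathbb E\log\det(X_t^TAX_t)$ for $t>0$. This is finite, since the determinant is comparable to $\det(X^TX)$. The integrand has derivative $t^{-1}\beta^T(S_tA+AS_t)\beta$, which is bounded near $t=1$. So the left side of (6) equals $f'(1)$.

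By (4) and the Schur complement formula, the determinant is distributed as $\det(W'')\,w^TN''w$. Here $w=ts\beta+P_\perp z$, and $W'',N''$ are built from the last $d-1$ columns of (4). The symmetric part of $N''$ is positive semidefinite, so $w^TN''w=\|Mw\|^2$ for some $M$.

Condition on $s$ and those columns, and diagonalize the covariance of $MP_\perp z$. Then $\|Mw\|^2$ is a sum of independent terms $(tp_i+q_ig_i)^2$ with $g_i\sim\mathcal N(0,1)$. Each term is stochastically nondecreasing in $t\ge0$, which is the one-dimensional case of Anderson's inequality [2]. Therefore $f'(1)\ge0$. ∎

## D Proof of Theorem 3

***Step 1:** Two bounds for fixed $X$.* Lemma 1 gives
$$L\le h\operatorname{tr}N.\tag{7}$$
Let $\Pi$ project orthogonally onto the range of $F^{1/2}X$. Put $R_*=(I-\Pi)F^{1/2}$, $\kappa=\|R_*\|^2$ and $S_0=F^{1/2}SF^{1/2}$. The matrix $Q=S_0B_0$ is an oblique projection onto the same range. Hence $F^{1/2}R=(I-Q)F^{1/2}=R_*-QR_*$, and the last two terms have orthogonal ranges.

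We have $S_0B_0S_0^T=S_0^T$. For a unit vector $y$, Lemma 1 applied to $S_0^Ty$ therefore gives
$$\|Q^Ty\|^2\le y^TS_0y,\qquad (y^TS_0y)^2\le\|S_0^Ty\|^2\le h\,y^TS_0y.\tag{8}$$
In particular $y^TS_0y\le h$. Let $J$ be $F$ with its first $r$ diagonal entries set to zero. Then $\|Q\|_{\rm HS}^2\le rh+\operatorname{tr}(JS)$, and so
$$L\le L_0+\kappa\operatorname{tr}(JS),\qquad\text{where } L_0=\|R_*\|_{\rm HS}^2+rh\kappa.\tag{9}$$

***Step 2:** Multiply the bounds.* Inequalities (7) and (9) hold for the reversed chain with the same right sides. They thus hold for $\Lambda=\max\{L,\operatorname{tr}(\tilde R^TF\tilde R)\}$, and
$$(\Lambda-L_0)_+^2\le\Lambda\,(\Lambda-L_0)_+\le h\kappa\,\operatorname{tr}N\cdot\operatorname{tr}(JS).$$
By the Cauchy–Schwarz inequality, Lemma 2 and $J\preceq F$,
$$\mathbb E\Lambda\le\mathbb EL_0+\sqrt{h\,\mathbb E\kappa\,(d\ell_r+\mathbb E\Lambda)}\le\mathbb EL_0+\sqrt{hd\ell_r\,\mathbb E\kappa}+\tfrac12h\,\mathbb E\kappa+\tfrac12\mathbb E\Lambda.$$
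Rearrange and apply (2). The special case is $r=0$. ∎

## E Proof of Theorem 4

We exchange the fixed target for a small Gaussian one, and then make the subspace independent of that target. In Steps 1–3, assume $\|\alpha\|=1$. Put $w=\|F^{-1/2}\alpha\|$, so that $|\alpha^Ty|\le w|y|_F$ for all $y$.

***Step 1:** Exchange the target.* Use (4) with $\beta=\alpha$, and define
$$u=P_\perp z/s,\quad U''=\operatorname{span}(P_\perp\xi_i)_{i<d},\quad U=U''+\mathbb R(\alpha+u),\quad U^\circ=U''+\mathbb R\alpha.$$
Let $e=R_Uu=-R_U\alpha$ and $e^\circ=R_{U^\circ}u$. Then $\varepsilon_d(\alpha)^2=\mathbb E|e|_F^2$. With $b=\operatorname{dist}_F(u,U'')$, Lemma 1 gives
$$|e|_F^2\le hb^2,\qquad |e^\circ|_F^2\le hb^2,\qquad e^{\circ T}Ae^\circ\le b^2.$$

***Step 2:** Compare $e$ with $e^\circ$.* Write $e^\circ=u-t\alpha-y$ with $y\in U''$. Then $t=-\alpha^Te^\circ$, so $|t|\,|e|_F\le hwb^2$. Also $R_Ue^\circ=(1+t)e$.

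The vector $q=e^\circ-(1+t)e$ lies in $U$, so it equals $(\alpha^Tq)(\alpha+u)$ modulo $U''$. Using $Ae\perp U$, $Ae^\circ\perp U^\circ$ and $u-e^\circ\in U^\circ$, we obtain
$$|q|_F^2\le h\,q^TAq=h\,q^TAe^\circ=h\,(\alpha^Tq)\,e^{\circ T}Ae^\circ\le hwb^2|q|_F.$$
Hence $|e-e^\circ|_F\le2hwb^2$.

Apply (2) with $\Sigma=F^{1/2}P_\perp F^{1/2}$, together with Fact 9(c) and $\mathbb Es^{-4}\lesssim d^{-2}$. This gives $\mathbb Eb^4\lesssim\tau_d^2$, so $(\mathbb E|e-e^\circ|_F^2)^{1/2}\lesssim h\tau_dw$.

***Step 3:** Evaluate $e^\circ$.* The space $U^\circ=\operatorname{span}(\alpha,\xi_1,\dots,\xi_{d-1})$ is independent of $u$, and $R_{U^\circ}\alpha=0$. Thus
$$\mathbb E|e^\circ|_F^2=\mathbb E\|F^{1/2}R_{U^\circ}\|_{\rm HS}^2/(d-2).$$
Let $U'=\operatorname{span}(\xi_1,\dots,\xi_d)$, which has the law of the range of $X$. By Lemma 10 and (2), $\mathbb E\|F^{1/2}(R_{U^\circ}-R_{U'})\|_{\rm HS}^2\lesssim h\tau_d$. The triangle inequality and homogeneity now give, for every $\alpha$,
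$$\Big|\varepsilon_d(\alpha)-\|\alpha\|\sqrt{\mathcal L_d/(d-2)}\Big|\lesssim\|\alpha\|\sqrt{h\tau_d/d}+h\tau_d\|F^{-1/2}\alpha\|.\tag{10}$$

***Step 4:** Split the spectrum.* Write $\alpha=\alpha'+\alpha''$, where $\alpha'$ carries the coordinates with $\nu_j\ge h\tau_d$. Apply (10) to $\alpha'$. Since $\varepsilon_d$ is a seminorm, (3) shows that adding $\alpha''$ changes each term on the left by $O(\sqrt{h\tau_d}\,\|\alpha''\|)$. Both $\sqrt{h\tau_d}\,\|\alpha''\|$ and $h\tau_d\|F^{-1/2}\alpha'\|$ are at most $\rho_d(\alpha)$. ∎

## F Proof of Theorem 6

Here $A$ is symmetric. Reveal the columns $\xi_1,\xi_2,\dots$ of $X$ one at a time, and index all matrices by the number of columns. Write $\tau=\tau_n$, so that $\tau_d\le\tau$ for $d\ge n$. Put $y_d=R_d\xi_{d+1}$ and $\eta_d=y_d^TAy_d=\xi_{d+1}^TN_d\xi_{d+1}$. Gram–Schmidt in the inner product defined by $A$ gives $S_{d+1}=S_d+y_dy_d^T/\eta_d$.

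***Step 1:** A logarithmic potential.* Let $J$ be $F$ restricted to one set $I_k$, and put $t=t_k$ and $u_d=t/\tau+\operatorname{tr}(JS_d)$. Then
$$y_d^TJy_d=\eta_d(u_{d+1}-u_d)\le\eta_du_{d+1}\log(u_{d+1}/u_d).$$
For $n\le d<2n$, Lemma 2, (3) and $h\tau\le t$ yield
$$\mathbb E[\eta_du_{d+1}]=\mathbb E[u_d\operatorname{tr}N_d]+\mathbb E[y_d^TJy_d]\le\frac t\tau\,\mathbb E\operatorname{tr}N_d+dt+2\mathcal L_d\lesssim nt.$$
By (8), $F^{1/2}S_{2n}F^{1/2}\preceq hI$, and this matrix has rank $2n$. Hence $\operatorname{tr}(JS_{2n})\le h\min\{|I_k|,2n\}$. Applying Cauchy–Schwarz and telescoping,
$$\frac1n\sum_{d=n}^{2n-1}\Big(\mathbb E\sqrt{y_d^TJy_d}\Big)^2\lesssim t\,\mathbb E\log\frac{u_{2n}}{u_n}\le t\log\Big(1+\frac{h\tau\min\{|I_k|,2n\}}t\Big).$$
Minkowski's inequality over $k$ shows that $\big(\frac1n\sum_d(\mathbb E|y_d|_F)^2\big)^{1/2}$ is at most a constant times the sum in the theorem.

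***Step 2:** Pass to second moments.* Given the first $d$ columns, $y_d$ is centered Gaussian and $|y_d|_F^2$ has mean $L_d$. Fact 9(c) and Hölder's inequality give $\mathbb E\sqrt{L_d}\le\sqrt3\,\mathbb E|y_d|_F$.

By Lemma 10, resampling one column changes $L_d$ by at most $8h\kappa_-$. The Efron–Stein inequality and (2) give $\operatorname{Var}L_d\lesssim dh^2\tau^2$. Finally,
$$\mathcal L_d-(\mathbb E\sqrt{L_d})^2\le\mathbb E\big(\sqrt{L_d}-\sqrt{\mathcal L_d}\big)^2\le\mathbb E|L_d-\mathcal L_d|\lesssim\sqrt n\,h\tau.$$
Averaging over $d$ completes the proof. ∎

## G Proof of Theorem 7

We first show that the matrices used in the lower bounds come from Markov chains.

**Lemma 11.** *Let $\lambda<1$. Let $B_0$ be block diagonal with blocks of size at most two, and suppose $\|B_0y\|^2+\|y\|^2/h\le y^TB_0y$ for all $y$. Then some finite ergodic chain has features with Gram matrix $F$, with $A=F^{1/2}B_0F^{1/2}$, and with $\sup_x\|\phi(x)\|^2\le2\operatorname{tr}F$. If $B_0$ is diagonal, the chain can be taken reversible.*

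*Proof.* Each block $B'$ has norm at most one, and $\lambda b_+<1$. So we may define $M=\gamma^{-1}(I-b_+B')(I-\lambda b_+B')^{-1}$, which satisfies $b_+B'=(I-\gamma M)(I-\lambda\gamma M)^{-1}$. Identity (5) holds with $(B',M)$ in place of $(B,P)$, and its left side is positive for $f\neq0$. Hence $\|M\|<1$.

For a block of size one, take the symmetric chain on $\{\pm1\}$ with $\mathbb E[x'\mid x]=Mx$.

For a block of size two, note that the convex hull of $O(2)$ is the unit ball of the operator norm. So $M^T$ is interior to the convex hull of a sufficiently large dihedral group. Thus $M^T=\mathbb EO$ for a random group element $O$ with full support. Take the chain $x'=Ox$ on the vertices of the corresponding regular polygon of radius $\sqrt2$.

Each of these chains has positive transition probabilities and a uniform stationary law with $\mathbb E\,xx^T=I$. Its transition operator acts as $M$ on the coefficients of linear functions. Run the chains independently and set $\phi(x)=F^{1/2}x$. ∎

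Any $\Phi\alpha$ is a value function of this chain, for the reward $(I-\gamma P)\Phi\alpha$. When $h\ge4$, the scalar blocks $1/2$ and $2/h$ satisfy the hypothesis of Lemma 11.

We also need a formula for deleting a row. Suppose coordinate $j$ is a scalar block $a_j$ of $A$. Let $x=X^Te_j$, $y=R^Te_j$ and $\Theta=W^{-1}X^TA$. A minus subscript will mean that row $j$ of $X$ is set to zero. From $W=W_-+a_jxx^T$ and $y=e_j-\Theta^Tx$ we get
$$\Theta=\Theta_-+a_jW_-^{-1}xy^T,\qquad(1+a_jq)\,y=e_j-\Theta_-^Tx,\qquad q=x^TW_-^{-1}x\ge0.\tag{11}$$
Here $\Theta_-e_j=0$, and $x$ is independent of $(W_-,\Theta_-)$.

***Step 1:** Upper bounds.* We have $\ell_k\lesssim k^{1-a}$ and $\tau_d\asymp d^{-a}$ for $n\le d\le 2n$. The Eckart–Young theorem and (3) give $\ell_d\le\mathcal L_d^*\lesssim d\tau_d$, so $\mathcal L_d^*\asymp n^{1-a}$. Theorem 3 with $r=\lceil dh^{-1/(a+1)}\rceil$ gives $\mathcal L_d\lesssim h^{a/(a+1)}n^{1-a}$.

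For reversible chains, let $r=\lceil nh^{-1/a}\rceil$ and choose $K\ge1$ with $n\le2^{K-1}r<2n$. Apply Theorem 6 to the sets
$$I_0=[1,r],\qquad I_k=(2^{k-1}r,2^kr]\ \ (1\le k<K),\qquad I_K=(2^{K-1}r,D].$$
All masses are $\gtrsim n^{1-a}$, so they exceed $h\tau_n$ when $C$ is large. The bracket for $k=0$ is at most $h\tau_nr\lesssim r^{1-a}$. For $k\ge1$ it is $\lesssim k(2^kr)^{1-a}$. Summing the square roots gives $\bar{\mathcal L}_n\lesssim r^{1-a}\asymp h^{(a-1)/a}n^{1-a}$.

For bounded $h$, all lower bounds follow from $\mathcal L_d\ge\mathcal L_d^*$. From now on, $h$ exceeds a large constant.

***Step 2:** Reversible chains with $d=n$.* Let $B_0$ be diagonal, with entries $1/2$ on $\mathcal I=(d,2d]$ and $2/h$ on the complement $\mathcal O$. Subscripts select rows of $X$ and diagonal blocks of square matrices. Put
$$Z=F_{\mathcal O}^{1/2}X_{\mathcal O}X_{\mathcal I}^{-1}F_{\mathcal I}^{-1/2}.$$
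The $(\mathcal O,\mathcal I)$ block of $F^{1/2}R$ equals $-Z(I+4Z^TZ/h)^{-1}F_{\mathcal I}^{1/2}$. Therefore
$$L\ge\nu_{2d}\sum_i\frac{\sigma_i(Z)^2}{(1+4\sigma_i(Z)^2/h)^2}.\tag{12}$$

Let $r=\lfloor dh^{-1/(a+1)}/8\rfloor$, which is large when $C$ is. Let $Y$ hold the top $4r$ left singular vectors of $X_{\mathcal I}^{-1}$. Then $X_{[1,8r]}Y$ is an $8r\times4r$ standard Gaussian matrix. By Fact 9(a,b), with probability at least $0.9$,
$$\sigma_{4r}(Z)^2\ge\frac{\nu_{8r}}{\nu_d}\,\sigma_{\min}(X_{[1,8r]}Y)^2\,\sigma_{4r}(X_{\mathcal I}^{-1})^2\gtrsim(d/r)^{a+1}\asymp h.$$

For a matching upper bound, let $\Pi'$ project onto the span of the first $d-r$ columns of $X_{\mathcal I}$. Then $X_{\mathcal I}^{-1}\Pi'$ is the pseudoinverse of those columns, padded with zeros. Obtain $Z'$ from $Z$ by replacing $X_{\mathcal I}^{-1}$ with $X_{\mathcal I}^{-1}\Pi'$ and setting the first $r$ rows to zero. Then $Z-Z'$ has rank at most $2r$, and Fact 9(a) gives
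$$\mathbb E\,\sigma_{3r+1}(Z)^2\le\frac{\mathbb E\|Z'\|_{\rm HS}^2}r\le\frac{\ell_r\,(d-r)}{r(r-1)\,\nu_{2d}}\lesssim h.$$
So with probability at least $0.8$, we have $\sigma_i(Z)^2\asymp h$ for all $3r<i\le4r$. By (12), $\mathcal L_n\gtrsim rh\nu_{2d}\asymp h^{a/(a+1)}n^{1-a}$.

***Step 3:** Reversible chains with $n\le d<2n$.* Use the same entries, now with $\mathcal I=(n,9n]$, and put $\nu=\nu_{9n}$. For $j\le n$ we have $W_-\succeq\frac\nu2X_{\mathcal I}^TX_{\mathcal I}$, so Fact 9(a) gives $\mathbb Eq\le1/\nu$. By (11), $R_{jj}=1/(1+a_jq)$. Jensen's inequality yields
$$\varepsilon_d(e_j)^2\ge\nu_j\,\mathbb ER_{jj}^2\ge\nu_j\big(1+2\nu_j/(h\nu)\big)^{-2}.$$
Let $r=\lfloor nh^{-1/a}/2\rfloor$. For $r<j\le2r$, the right side has order $h\nu\asymp h\tau_d$. Summing over these $j$ gives $\mathcal L_d\gtrsim h^{(a-1)/a}n^{1-a}$.

***Step 4:** One nonreversible chain for all $n\le d<2n$.* Keep $\mathcal I$ and $\nu$ from Step 3, and keep the entries $2/h$ outside $\mathcal I$. Set
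$$\zeta=h^{-1/(a+1)},\qquad\delta=(2+\nu_{n+1}/\nu)\,\zeta^2\asymp\zeta^2,\qquad A_{\mathcal I}=\nu(\delta I+\zeta\Omega),$$
where $\Omega$ is a direct sum of planar rotations by $\pi/2$. Since $1/h\le\zeta^2$ and $\delta\le\zeta$,
$$\|F_{\mathcal I}^{-1/2}A_{\mathcal I}v\|^2+v^TF_{\mathcal I}v/h\le\nu\delta\|v\|^2=v^TA_{\mathcal I}v.$$
So Lemma 11 applies.

*(i) For $n\le d\le2n$, the trace $\omega=\operatorname{tr}W^{-1}$ satisfies $\mathbb E\omega\lesssim1/(\zeta\nu)$.*

Let $P_{\mathcal I}$ be the coordinate projection and $G=P_{\mathcal I}AXW^{-1}$. The derivative of $G$ in a direction $\dot X$ is $P_{\mathcal I}N\dot XW^{-1}-G\dot X^TAXW^{-1}$. For fixed $A$, the map $G$ and its derivative are $O(\sigma_{\min}(X)^{-1})$ and $O(\sigma_{\min}(X)^{-2})$, and almost every coordinate line avoids the rank-deficient matrices. Gaussian integration by parts therefore gives
$$\mathbb E[\omega\operatorname{tr}N_{\mathcal I}]=\mathbb E\operatorname{tr}(X^TG)+\mathbb E\|G\|_{\rm HS}^2.\tag{13}$$

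We estimate the three terms. First,
$$\operatorname{tr}(X^TG)=\operatorname{tr}(A_{\mathcal I}S_{\mathcal I})=d-\sum_{j\notin\mathcal I}a_jS_{jj}\le d.$$
Second,
$$\nu\delta\,\|X_{\mathcal I}W^{-1}\|_{\rm HS}^2\le\operatorname{tr}(W^{-T}WW^{-1})=\omega,\tag{14}$$
so $\|G\|_{\rm HS}^2=\nu^2(\delta^2+\zeta^2)\|X_{\mathcal I}W^{-1}\|_{\rm HS}^2\le\nu\omega$. Third, $A_{\mathcal I}^2=2\nu\delta A_{\mathcal I}-\nu^2(\delta^2+\zeta^2)I$. With $\sigma=\sigma_{\min}(X_{\mathcal I})$, this gives
$$\operatorname{tr}N_{\mathcal I}=\nu\delta\big(8n-2\operatorname{tr}(A_{\mathcal I}S_{\mathcal I})\big)+\nu^2(\delta^2+\zeta^2)\operatorname{tr}S_{\mathcal I}\ge\nu^2\zeta^2\sigma^2\omega.$$
By (13), Cauchy–Schwarz and $\mathbb E\sigma^{-2}\lesssim1/n$,
$$(\nu\,\mathbb E\omega)^2\le\nu^2\,\mathbb E[\sigma^2\omega^2]\;\mathbb E\sigma^{-2}\lesssim\frac{d+\nu\,\mathbb E\omega}{n\zeta^2}.$$
Since $n\zeta\ge1$, claim (i) follows. The same proof bounds $\mathbb E\omega_-$ when a row outside $\mathcal I$ is deleted.

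*(ii) Either $L$ or $\Theta$ is large.*

Append a column $\xi$ to $X$. The last diagonal entry of the new $W^{-1}$ is $1/(\xi^TN\xi)$. Jensen's inequality, exchangeability of the columns and (i) give $\mathbb E[1/\operatorname{tr}N]\lesssim1/(\zeta\nu n)$. On the other hand, $R=I-X\Theta$, so
$$\operatorname{tr}N\le\tfrac2hL+\nu\delta\|P_{\mathcal I}R\|_{\rm HS}^2\le\tfrac2hL+\nu\delta\big(16n+2\|X_{\mathcal I}\|^2\|\Theta\|_{\rm HS}^2\big).$$
Markov's inequality now shows that, with probability at least $0.9$,
$$\zeta\lesssim L/(h\nu n)+\zeta^2(1+\|\Theta\|_{\rm HS}^2).$$
Since $\zeta$ is small, one of the events $\{L\gtrsim h\zeta\nu n\}$ and $\{\|\Theta\|_{\rm HS}^2\gtrsim1/\zeta\}$ has probability at least $0.45$. In the first case we are done, because $h\zeta=h^{a/(a+1)}$.

*(iii) If $\Theta$ is large, so are many rows of $R$.*

Let $r=\lfloor\zeta n/2\rfloor$ and fix $j\in(r,2r]$, so that $a_j\asymp\zeta\nu$. By (i), the row-deleted version of (14), Fact 9 and Markov's inequality, the following hold together with probability at least $0.9$:
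$$q\lesssim\frac1{\zeta\nu},\qquad\|W_-^{-1}x\|^2\lesssim\frac{\omega_-}{\nu\delta\sigma^2}\lesssim\frac1{\zeta^3\nu^2n},\qquad\|\Theta_-^Tx\|\gtrsim\|\Theta_-\|_{\rm HS}.$$
On this event $a_jq\lesssim1$ and $a_j\|W_-^{-1}x\|\lesssim1$. Then (11) gives first $\|\Theta_-\|_{\rm HS}\lesssim\|y\|$, and next $\|\Theta\|_{\rm HS}\lesssim\|y\|$.

In the second case of (ii), it follows that $\mathbb E\|R^Te_j\|^2\gtrsim1/\zeta$ for each such $j$. Therefore
$$\mathcal L_d=\sum_j\nu_j\,\mathbb E\|R^Te_j\|^2\gtrsim r\nu_{2r}/\zeta\asymp h^{a/(a+1)}n^{1-a}.$$
This completes the proof of Theorem 7. ∎

***Step 5:** Optimality of $h^{1/4}$ in Corollary 5.* Take $D=9n$, $\nu_1=n$ and $\nu_j=1$ for $j>1$. Use the construction of Step 4 with $\zeta=h^{-1/2}$ and $\delta=3/h$. Part (i) and the bound on $\mathbb E[1/\operatorname{tr}N]$ hold unchanged. Now $\operatorname{tr}N\le3L/h$, so $\mathcal L_n\gtrsim\sqrt h\,n$.

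Let $V=\Phi e_1$ and $n\ge Ch^2$. Then $m(V)^2\asymp n$, and the remainders in Theorem 4 are $O(h/\sqrt n)$. Hence $\varepsilon_n(e_1)\gtrsim h^{1/4}\,m(V)/\sqrt n$, while the other terms of Corollary 5 tend to zero as $n\to\infty$. ∎
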